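# The number of prices needed in observable queues with state dependent pricing

Claude

*Autonomous unpublished manuscript*

We study an observable M/M/1 queue in which the firm may use only $m$ distinct prices. We measure the revenue lost against the fluid bound as the valuation scale $\nu$ grows at a fixed load $\rho$. For identical customers and $\rho<1$, the optimal policy described by Borgs, Chayes, Doroudi, Harchol-Balter and Xu [3] uses about $(1-\rho)\nu$ prices. We show that the least loss with a fixed number $m$ of prices is asymptotic to an explicit multiple of the $m$-fold iterated logarithm $\ln^{(m)}\nu$. For heterogeneous valuations with a smooth, concave revenue curve, nonzero curvature and binding capacity, the least loss with $m\ge2$ prices is asymptotic to an explicit multiple of $(\nu\ln^{(m-1)}\nu)^{1/3}$. In both settings, $\log^*\nu-O(1)$ prices are necessary and sufficient for a loss of optimal order. In the worst case over bounded valuation distributions, order $\ln\ln\nu$ prices suffice, and at $\rho=2$ that many are needed.

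*Key words:* Queues, pricing, admission threshold, lower bounds, iterated logarithm

## 1. Introduction

A firm sells a service to delay-sensitive customers, who see the queue before deciding whether to join. Naor [9] analyzed this setting with a single price. Chen and Frank [4] allowed a different price in every state. With identical customers, the firm should then extract each customer's entire surplus and close the queue at a threshold $k^*$.

Borgs et al. [3] expressed $k^*$ through the Lambert W function. With $\nu$ denoting the normalized valuation, they showed that $k^*$ grows like $(1-\rho)\nu$, $\sqrt{2\nu}$ or $\log_\rho\nu$ when $\rho<1$, $\rho=1$ or $\rho>1$, respectively. They also proposed heterogeneous valuations, without price discrimination, as an extension.

The revenue of their policy cannot be improved, but the policy needs $k^*$ different prices. We ask how far that number can be reduced, both in their model and in the proposed extension.

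For heterogeneous valuations, the two ends of the range are understood. Two prices lose order $(\nu\ln\nu)^{1/3}$ [8, 11]. The optimal order is $\nu^{1/3}$, and Qu and Varma [11] attain it with order $\nu^{1/3}$ different joining rates. These results leave open whether three prices, or any bounded number, attain the optimal order.

Our main contribution is a lower bound, sharp in its leading constant, showing that each further price adds exactly one iteration of the logarithm. It applies to all policies, including those that randomize, use the history, or refuse customers. No bounded menu attains the optimal order, while $\log^*\nu$ prices do.

Section 2 reviews earlier work, Section 3 sets up the model, and Section 4 lists the results. Section 5 proves two lemmas on stationary distributions. Section 6 treats identical customers and smooth demand, and Section 7 treats arbitrary valuation distributions.

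## 2. Literature Review

### 2.1. Identical customers

The analyses in [3, 4, 9] concern either one price or unrestricted prices. Hassin and Koshman [7] show that coarse announcements about the queue can replace state dependent prices. We keep the queue fully observable, so this device is unavailable.

### 2.2. Heterogeneous customers and small menus

The closest work is that of Kim and Randhawa [8] and Qu and Varma [11]. Kim and Randhawa scale market size and capacity together, which corresponds to increasing our $\nu$. They obtain a loss of order $\nu^{1/2}$ with a static price and $(\nu\ln\nu)^{1/3}$ with two prices.

Qu and Varma prove that $\nu^{1/3}$ is the optimal order over all policies, and that the logarithm is unavoidable for policies that switch between two rates. The case $m=2$ of Theorem 2 should therefore be credited in substance to these papers. What is new is the case $m\ge3$, including $m$ growing with $\nu$. Our Lemma 1 is the usual decomposition of the loss, and Lemma 3(i) is close to the lower bound argument of [11].

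Balseiro, Ma and Zhang [1] show that two prices are optimal up to logarithmic factors in a loss system. Bergquist and Elmachtoub [2] give multiplicative guarantees for one price with a threshold. Chen, Hong and Liu [5] study learning with a given menu and examine the effect of its size numerically.

### 2.3. Iterated logarithms

Cheung, Simchi-Levi and Wang [6] obtain regret of order $\log^{(m)}T$ when a seller learns demand with $m$ price changes. Our constructions share their idea of phases whose sizes form a tower of exponentials. Here demand is known, and the tower runs over queue lengths.

## 3. The Model

### 3.1. The queue and the customers

Customers arrive as a Poisson process and are served first come first served by one exponential server. We choose units so that the service rate and the delay cost per unit time are both 1. The arrival rate is $\rho$.

A customer's private valuation is $\nu X$, where the variables $X\in[0,1]$ are i.i.d. The model of [3] is $X\equiv1$, with $\nu=\mu V/c$ in their notation. A customer who finds $n$ others in the system and is quoted $p$ joins if $\nu X\ge p+n+1$. The joining rate is then $\Lambda((p+n+1)/\nu)$, where $\Lambda(y)=\rho\,\mathbb P(X\ge y)$.

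### 3.2. The firm

An *$m$-price policy* fixes a menu of at most $m$ real prices. It either refuses each arrival or quotes a price from the menu, using any past information and any randomization. Refusal does not count as a price. Let $\mathcal R_m$ be the supremum of the long-run earning rates of such policies, and let $\mathcal R_\infty=\sup_m\mathcal R_m$.

With a fixed menu the queue is bounded, so the firm faces a finite unichain Markov decision process. In such a process, some stationary deterministic policy maximizes the average reward over all policies [10, Sections 8.4 and 11.5]. It is therefore enough to prove lower bounds for stationary deterministic policies.

A stationary policy has joining rates $x_n$ and a stationary distribution satisfying $\pi_{n+1}=x_n\pi_n$. Let $N$ have distribution $\pi$. Let $k$ be the largest state with $\pi_k>0$, so that $x_k=0$.

### 3.3. The earning rate and the loss

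For $0\le x\le\rho$, put $y(x)=\max\{y\in[0,1]:\Lambda(y)\ge x\}$. Let $r$ be the least concave majorant of the revenue curve $xy(x)$. That curve is upper semicontinuous, so each point $(x,r(x))$ is a mixture of two points of its graph. Also $0\le r(x)\le x$.

Let $x^*$ maximize $r$ on $[0,\min\{1,\rho\}]$. The *fluid bound* is $\nu r(x^*)$, and the *loss* of a policy is the fluid bound minus its earning rate. We write
$$\ell_m=\nu r(x^*)-\mathcal R_m,\qquad 1\le m\le\infty .$$

If $x^*$ maximizes $r$ on all of $[0,\rho]$, set $\eta=0$. Otherwise $x^*=1$, and we set $\eta=r'(1-)\in(0,1]$. The function
$$D(x)=r(x^*)+\eta(x-1)-r(x)$$
is convex and nonnegative, with $D(x^*)=0$ and $D(0)\le1$. Define the *cost* of a sequence of rates by
$$\mathcal C=\nu\sum_n\pi_nD(x_n)+\nu\eta\pi_0+\mathbb E N. \tag{3.1}$$

**Lemma 1.** *A stationary policy that earns at rate $g_n$ in state $n$ has loss*
$$\mathcal C+\sum_n\pi_n\big[\nu r(x_n)-(n+1)x_n-g_n\big].$$
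*For a deterministic policy every bracket is nonnegative, so the loss is at least $\mathcal C$.*

*Proof.* The identity follows from $\sum\pi_nx_n=1-\pi_0$ and $\sum(n+1)\pi_nx_n=\mathbb EN$. If a price $p$ produces the rate $x_n>0$, then $p+n+1\le\nu y(x_n)$, which gives the sign of the bracket. If $x_n=0$, the bracket vanishes. □

## 4. Summary of results

Let $\log^*\nu$ be the least $j$ with $\ln^{(j)}\nu\le1$. The load is fixed throughout.

- For identical customers, $\rho<1$ and fixed $m$,
$$\ell_m\sim\frac{\rho}{\ln(1/\rho)}\ln^{(m)}\nu .$$
Theorem 1 also covers $\rho\ge1$ and growing $m$.

- For smooth demand with binding capacity (Assumption 1) and fixed $m\ge2$,
$$\ell_m\sim3\big(\kappa\nu\ln^{(m-1)}(\nu^{1/3})\big)^{1/3},\qquad\kappa=-r''(1)/2 .$$
Theorem 2 also covers growing $m$.

- For every valuation distribution on $[0,\nu]$, order $\ln\ln\nu$ prices give a loss of $O(\ell_\infty+1)$ (Theorem 3). At $\rho=2$, a distribution depending on $\nu$ shows that this number cannot be reduced in order (Theorem 4).

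## 5. The Analysis

When capacity binds, the firm must make $\pi_0$ very small. The stationary distribution must then climb through many orders of magnitude. A slow climb lengthens the queue, and a fast climb requires deep discounts. This section quantifies both costs.

### 5.1. Slopes and layers

Call $\theta_n=x_n-1$ the *slope* in state $n$, so that $\pi_{n+1}-\pi_n=\theta_n\pi_n$. For $\theta>0$ put $s(\theta)=D(1+\theta)/\theta$. When $x^*=1$, convexity makes $s$ nondecreasing.

A *layer* is a run of consecutive states with a common slope $a>0$. If $n^+$ is the first state above the layer, telescoping gives
$$\sum_{n\in\text{layer}}\pi_nD(x_n)\le s(a)\,\pi_{n^+}. \tag{5.1}$$

**Lemma 2.** *For all $a\ge0$ and $n\ge0$,*
$$\pi_n\le e^{an}\Big(\pi_0+\sum_{j<n:\ \theta_j>a}\theta_j\pi_j\Big).$$

*Proof.* Iterate $\pi_{j+1}\le(1+a)\pi_j+\theta_j\pi_j\mathbf 1\{\theta_j>a\}$. □

### 5.2. The slope at a given depth

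The next lemma indexes the climb by the logarithm of the stationary probability.

**Lemma 3.** *Suppose a stationary policy has $\mathcal C\le\ell$, where $\ell\ge1$. Put $M=1/(6\ell)$ and $J=\ln(M/\pi_0)$.*

*(i) We have $\nu D(\min\{x^*,1-M\})\le\ell$.*

*(ii) Suppose $J>0$. For $0<t<J$, let $n(t)$ be the least $n$ with $\pi_{n+1}\ge Me^{-t}$, and put $\theta(t)=\theta_{n(t)}$. Then $n(t)+1\le2\ell$, $\theta(t)>0$, and*
$$\int_0^J\frac{dt}{\ln(1+\theta(t))}\le2\ell,\qquad \nu M\int_0^Js(\theta(t))e^{-t}\,dt\le\ell .$$

*Proof.* Markov's inequality gives $\mathbb P(N\le2\ell)\ge1/2$. Hence some state $n\le2\ell$ has $\pi_n\ge M$.

(i) The sequence $\pi_n$ later falls to zero, so $\mathbb E(1-x_N)^+\ge M$. It follows that $\mathbb E\min\{x_N,x^*\}\le\min\{x^*,1-M\}$. Now $D(x)\ge D(\min\{x,x^*\})$, and $D$ is convex and nonincreasing on $[0,x^*]$. Jensen's inequality gives the claim.

(ii) The first paragraph bounds $n(t)$. By minimality, $n(t)=n$ implies $\pi_n<Me^{-t}\le\pi_{n+1}$. This confines $t$ to an interval of length $\ln(1+\theta_n)$, over which $Me^{-t}$ integrates to $\theta_n\pi_n$. State $n$ therefore contributes at most 1 to the first expression and at most $\nu\pi_nD(x_n)$ to the second. □

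## 6. Results: The loss with $m$ prices

In this section, constants $C$ and $\gamma>0$ depend only on $\rho$ and the law of $X$, and may change from line to line. In particular, they do not depend on $m$. We use the following consequence of $e^t\ge2t$:
$$L_1\ge1,\quad L_{i+1}=e^{L_i}\quad\Longrightarrow\quad\sum_i1/L_i\le2/L_1. \tag{6.1}$$

### 6.1. Identical customers

**Theorem 1.** *Let $X\equiv1$, fix $\rho$, and let $\nu\to\infty$. The number $m\ge1$ may depend on $\nu$.*

*(a) Let $\rho<1$. If $L=\ln^{(m)}\nu\to\infty$, then $\ell_m\sim\rho L/\ln(1/\rho)$. Moreover $\ell_\infty=O(1)$, and $\ell_m=O(1)$ if and only if $m\ge\log^*\nu-O(1)$.*

*(b) If $\rho=1$, then $\ell_m=\sqrt{2\nu(1+1/m)}+O(1)$, uniformly in $m$.*

*(c) If $\rho>1$, then $\ell_m=\log_\rho\nu+O(1)$, uniformly in $m$.*

*Proof.* A stationary deterministic policy produces an M/M/1/$k$ queue. Raising a price $p$ to $\nu-\lfloor\nu-p\rfloor$ changes no joining decision. In each state below $k$, the firm should quote the highest price that is accepted. Closing the queue at the first state with a negative price can only increase revenue, as can raising all prices below $\nu-k$ to $\nu-k$.

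We may therefore take the menu to be $\{\nu-k_1,\dots,\nu-k_m\}$, with integers $0=k_0\le k_1\le\dots\le k_m=k\le\nu$. The price in state $n<k$ is $\nu-K(n)$, where $K(n)=\min\{k_i:k_i>n\}$. For $\rho\le1$ the loss is
$$\ell=\rho\Big(\nu\pi_k+\sum_{n<k}\pi_nK(n)\Big). \tag{6.2}$$

(a) Put $\beta=\ln(1/\rho)$, $k_{m+1}=\nu$ and $L_i=\ln^{(m+1-i)}\nu$. Thus $L_1=L$ and $L_{m+1}=\nu$.

For the upper bound, assume only that $L\ge1$, and choose $k_i=\lceil(L_i+\ln L_i)/\beta\rceil$ for $1\le i\le m$. Then $\mathbb P(N\ge k_i)\le\rho^{k_i}\le1/(L_iL_{i+1})$ and $k_{i+1}\le CL_{i+1}$. By (6.1) and (6.2),
$$\ell\le\rho k_1+\sum_{i=1}^m\rho^{k_i}k_{i+1}\le\frac{\rho}{\beta}(L+\ln L)+C. \tag{6.3}$$

For the lower bound, consider any menu with $\ell\le CL$. The state $k_i$ contributes at least $\rho(1-\rho)\rho^{k_i}k_{i+1}$ to (6.2), so
$$\beta k_i\ge\ln k_{i+1}-\ln(CL),\qquad 1\le i\le m.$$
Let $\gamma=\min\{1,1/(2\beta)\}$. If $k_{i+1}\ge\gamma L_{i+1}$ and $L$ is large, then
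$$\beta k_i\ge L_i-\ln(CL/\gamma)\ge L_i/2,$$
so $k_i\ge\gamma L_i$. Induction downward from $k_{m+1}=L_{m+1}$ gives $\beta k_1\ge L-O(\ln L)$. Since $\ell\ge\rho k_1$, the asymptotic formula follows.

If $\log^*\nu-m$ is positive and bounded, then $L$ is bounded and at least 1, so (6.3) gives $\ell_m=O(1)$. Larger menus do no worse. If $\log^*\nu-m\to\infty$ along a subsequence, then $L\to\infty$ along it.

(b) Here $\pi$ is uniform, and
$$\sum_{n<k}K(n)=\frac{k^2}{2}+\frac12\sum_{i=1}^m(k_i-k_{i-1})^2 .$$
The last sum is at least $k^2/m$, and nearly equal gaps make it at most $k^2/m+k$. The least loss for a given $k$ is therefore $\nu/(k+1)+(1+1/m)(k+1)/2+O(1)$. Minimizing over $k$ proves the claim.

(c) With unrestricted prices and threshold $k$, the loss is $\nu\pi_0+\mathbb EN$. Here $\pi_0=\Theta(\rho^{-k})$ and $\mathbb E(k-N)\le\sum_jj\rho^{-j}=O(1)$. Hence $\ell_\infty=\log_\rho\nu+O(1)$. Charging the single price $\nu-k$ adds at most $\mathbb E(k-N)$ to the loss. □

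Table 1 compares these results with the policy of [3], whose earning rate is $\mathcal R(k^*)=\mathcal R_\infty$.

| Load | Prices used in [3] | Prices needed to earn $\mathcal R(k^*)-O(1)$ |
|---|---|---|
| $\rho<1$ | $\sim(1-\rho)\nu$ | $\log^*\nu-O(1)$ |
| $\rho=1$ | $\sim\sqrt{2\nu}$ | $\Theta(\sqrt\nu)$ |
| $\rho>1$ | $\sim\log_\rho\nu$ | $1$ |

**Table 1.** Menu sizes for identical customers as $\nu\to\infty$.

### 6.2. Smooth demand with binding capacity

**Assumption 1.** The load satisfies $\rho>1$, the function $\Lambda$ is Lipschitz on $\mathbb R$, and $xy(x)$ is concave, so that it equals $r(x)$. The function $r$ is twice continuously differentiable near 1, with $\eta=r'(1)>0$ and $\kappa=-r''(1)/2>0$.

For example, uniform valuations satisfy this assumption for every $\rho>2$, with $\kappa=1/\rho$.

Assumption 1 and convexity give
$$D(1+\theta)\sim\kappa\theta^2\ \ (\theta\to0),\qquad D(1+\theta)\ge\gamma\theta^2\ \ (-1\le\theta\le\rho-1). \tag{6.4}$$
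Both $\Lambda$ and $y(x)=r(x)/x$ are continuous, so they are inverse to each other at rates in $(0,\rho)$. A stationary deterministic policy with all rates below $\rho$ therefore has loss exactly $\mathcal C$.

**Theorem 2.** *Fix $\rho$ and a law of $X$ satisfying Assumption 1. Let $m\ge2$, possibly depending on $\nu$, and suppose $L=\ln^{(m-1)}(\nu^{1/3})\to\infty$. Then*
$$\ell_m\sim3(\kappa\nu L)^{1/3}.$$
*Moreover $\ell_\infty=\Theta(\nu^{1/3})$, and a sequence $m=m(\nu)$ satisfies $\ell_m=O(\nu^{1/3})$ if and only if $m\ge\log^*\nu-O(1)$.*

*Proof.* Put $Q=(\kappa\nu L)^{1/3}$ and $L_i=\ln^{(m-i)}(\nu^{1/3})$. Thus $L_1=L\le\ln\nu$ and $L_m=\nu^{1/3}$.

**Upper bound.** Here we assume only that $L\ge1$ and $\nu\to\infty$. We first choose target rates $\bar x_n$, with stationary distribution $\bar\pi$.

Starting at state 0, place layers $m-1,m-2,\dots,1$ in that order. Their slopes and widths are
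$$a_1=\frac LQ,\qquad a_i=\frac{L_iL_{i-1}}Q\ \ (i\ge2),\qquad b_i=\Big\lceil\frac{L_i+2\ln L_i}{\ln(1+a_i)}\Big\rceil .$$
From state $b=\sum b_i$ onward, use the rate $1-1/Q$. All slopes are $o(1)$, uniformly.

The states $n\ge b$ have total mass $Q\bar\pi_b$, so $\bar\pi_b\le1/Q$. Crossing layer $i$ multiplies $\bar\pi$ by at least $L_{i+1}L_i^2$. By (5.1) and (6.4), the contributions to (3.1) are bounded as follows, up to a common factor $1+o(1)$.

- Layer 1 contributes at most $\kappa\nu a_1/Q=Q$.
- Layer $i\ge2$ contributes at most $\kappa\nu a_i/(QL_iL_{i-1}^2)=Q/(LL_{i-1})$.
- The states $n\ge b$ contribute at most $\kappa\nu/Q^2=Q/L$.
- Idleness contributes $\nu\eta\bar\pi_0\le\nu^{2/3}/Q=O(QL^{-2/3})$.
- The mean queue length is at most $b+Q$, where
$$b\le (1+o(1))\,Q\Big(1+\frac{2\ln L}L+\sum_{i\ge2}\frac2{L_{i-1}}\Big)+m .$$

Since $m=o(Q)$, (6.1) shows that the target rates cost at most
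$$\big(3+O(L^{-2/3})+o(1)\big)Q. \tag{6.5}$$

Now quote the price $\nu y(\bar x_n)$ in state $n$. This uses at most $m$ prices. The actual rates satisfy $0\le\bar x_n-x_n\le C(n+1)/\nu$, so
$$1-Cn^2/\nu\le\prod_{j<n}x_j/\bar x_j\le1 .$$
The second moment of $\bar\pi$ is $O(Q^2)=o(\nu)$. Normalizing, we obtain $\pi_n\le(1+o(1))\bar\pi_n$, uniformly in $n$. Also
$$D(x_n)\le D(\bar x_n)+C|\bar x_n-1|(\bar x_n-x_n)+C(\bar x_n-x_n)^2 .$$
This follows from Taylor's theorem when $x_n$ is near 1, and from the boundedness of $D$ otherwise. The two extra terms add $o(Q)+O(Q^2/\nu)=o(Q)$ to the cost. Hence (6.5) also bounds $\ell_m$.

**Lower bound.** Let $L\to\infty$. Take any stationary deterministic $m$-price policy with loss $\ell\le4Q$. We show that $\ell\ge(3-o(1))Q$. By Lemma 1 and $D(0)>0$,
$$\mathbb EN\le4Q,\qquad \pi_0+\pi_k=O(Q/\nu). \tag{6.6}$$

Put $\bar n=\lceil\sqrt\nu\rceil$ and $n'=\min\{k,\bar n\}$. Give each price $p$ the *nominal slope* $\sigma=\Lambda(p/\nu)-1$. Since $\Lambda$ is Lipschitz, there is a $\delta=\Theta(\nu^{-1/2})$ such that
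$$\sigma-\delta\le\theta_n\le\sigma$$
whenever $p$ is quoted in a state $n\le\bar n$. Note that $Q\delta\to0$ and $Q/\nu=o(\delta)$.

*Step 1: some price has $\sigma\le2\delta$.* Otherwise $\pi$ increases on $[0,n']$, so $\mathbb EN\ge n'/2$. This forces $n'=k\le8Q$. Then $\pi_k\ge1/(8Q+1)$, contradicting (6.6).

*Step 2: the remaining slopes form a tower.* Put $t_0=2Q\delta$. Let $t_1<\dots<t_j$ be the distinct values of $Q\sigma$ above $t_0$, and put $t_{j+1}=\rho Q$. Step 1 gives $j\le m-1$.

Fix $0\le i\le j$. A state $n\le\bar n$ with $\theta_n>t_i/Q$ has nominal slope at least $t_{i+1}/Q$, and hence $\theta_n\ge t_{i+1}/(2Q)$. By (6.4), $\sum\pi_n\theta_n^2\le CQ/\nu$. The sum of $\theta_n\pi_n$ over these states is therefore at most $CQ^2/(\nu t_{i+1})$. The same bound holds for $\pi_0$, by (6.6) and $t_{i+1}\le\rho Q$. Lemma 2 now gives
$$\pi_n\le\frac{CL}{Q\,t_{i+1}}\,e^{nt_i/Q}\qquad(n\le\bar n). \tag{6.7}$$

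By Markov's inequality, some $n\le8Q$ has $\pi_n\ge1/(18Q)$. Hence
$$t_{i+1}\le CL\,e^{8t_i}\qquad(0\le i\le j). \tag{6.8}$$
For large $L$ and $1\le h<m$, (6.8) shows that $t_{i+1}\ge L_{h+1}/9$ implies
$$t_i\ge\tfrac18\big(L_h-\ln(9CL)\big)\ge L_h/9 .$$
Apply this repeatedly, starting from $t_{j+1}=\rho Q\ge L_m/9$. If $j\le m-2$, we reach $t_0\ge L/9$, although $t_0\to0$. So $j=m-1$, and
$$t_2\ge e^L/9,\qquad L/9\le t_1\le CL,$$
where the last inequality is (6.8) with $i=0$.

Thus exactly one price has nominal slope $\sigma_0\le2\delta$. All the others have nominal slope at least $a=t_1/Q=\Theta(L/Q)$. Put $d=\max\{-\sigma_0,0\}+\delta$. In states $n<n'$, the exceptional price produces slopes in $[-d,-d+3\delta]$.

*Step 3: the cost of discounts.* Let $A$ be the set of states $n<n'$ in which one of the other prices is quoted. Put $U=\sum_{n\in A}\theta_n\pi_n$. Then
$$4Q\ge\nu\sum_n\pi_nD(x_n)\ge\nu s(a-\delta)U=(1-o(1))\kappa\nu aU .$$
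Consequently $U=O(1/Q)$ and $\mathbb P(N\in A)\le U/(a-\delta)=O(1/L)$. By (6.6), $\mathbb P(N\ge n')=o(1)$. The states below $n'$ with the exceptional price therefore have total probability $1-o(1)$.

Since $\sum_{n<n'}\theta_n\pi_n=\pi_{n'}-\pi_0\ge-\delta$, we obtain $U\ge(1-o(1))d-4\delta$. It follows that $d=O(1/Q)$. Since $\nu a\delta=O(Q^2\delta)=o(Q)$, it also follows that
$$\nu\sum_n\pi_nD(x_n)\ge(1-o(1))\kappa\nu ad-o(Q). \tag{6.9}$$

*Step 4: the cost of waiting.* Put $b=\lfloor(L-2\ln L)/a\rfloor$, so that $b\sim L/a$ and $b\le9Q$. With $i=1$, (6.7) gives $\pi_n\le C/(QL)$ for $n\le b$. Hence $\mathbb P(N\ge b)=1-o(1)$.

Let $H=\lceil QL\rceil=o(\bar n)$. Every slope below $n'$ is at least $-d$, so for $1\le h\le H$,
$$\mathbb P(N\ge b+h)\ge(1-d)^h\,\mathbb P(b\le N\le n'-h)\ge(1-o(1))(1-d)^h-h\pi_k .$$
If $n'=\bar n$, the second inequality follows from Markov's inequality. If $n'=k$, it follows because each state $n\in(k-h,k]$ has $(1-d)^h\pi_n\le\pi_k$. In both cases the $o(1)$ is uniform in $h$.

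Since $H^2\pi_k=O(L^3)=o(Q)$, summing gives
$$\mathbb EN\ge(1-o(1))\Big(b+\sum_{h=1}^H(1-d)^h\Big)-o(Q).$$
The sum is at least $H(1-d)^H$, and $\mathbb EN\le4Q$. Thus $(1-d)^H=O(1/L)$, and the sum equals $(1-o(1))/d$.

Adding (6.9) gives
$$\ell\ge(1-o(1))\Big(\kappa\nu ad+\frac La+\frac1d\Big)-o(Q)\ge(3-o(1))Q,$$
because the three terms have product $Q^3$.

**The number of prices.** Lemma 3(i) and (6.4) give $\ell_\infty=\Omega(\nu^{1/3})$, as is known from [11]. The bound (6.5) gives $\ell_m=O(\nu^{1/3})$ whenever $L$ is bounded and at least 1. Since $\log^*(\nu^{1/3})=\log^*\nu-O(1)$ and $\ell_m$ is nonincreasing in $m$, the last assertion follows as in Theorem 1(a). □

## 7. Arbitrary valuation distributions

Theorems 1 and 2 might suggest that $\log^*\nu$ prices always give a loss of optimal order. We show that the worst case is instead $\ln\ln\nu$.

### 7.1. A bound for every distribution

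**Theorem 3.** *For each $\rho>0$ there is a constant $C$ such that, for every law of $X$ on $[0,1]$, every $\nu\ge3$ and every integer $j\ge1$,*
$$\ell_{4j}\le C(\ln\nu)^{1/j}(\ell_\infty+1).$$
*In particular, $4\lceil\ln\ln\nu\rceil$ prices give a loss of $O(\ell_\infty+1)$.*

*Proof.* Put $\ell=\ell_\infty+1$ and choose a stationary deterministic policy with loss at most $\ell$. Take $M$, $J$ and $\theta(t)$ from Lemma 3. Let $B=\max\{2,(\ln\nu)^{1/j}\}$, $T_0=0$, and $T_i=B^{i-1}$ for $i\ge1$.

*The slopes.* If $\eta=0$ or $J<1$, set $I=0$. Otherwise let $I$ be the largest $i\le j$ with $T_i\le J$. Whenever $\eta>0$, we have $T_{I+1}\ge\min\{J,\ln\nu\}$.

For $1\le i\le I$, let $a_i$ be a median of $\theta(t)$ on $(T_{i-1},T_i)$. This interval has length at least $\max\{1,T_i/2\}$. We have $\theta(t)\le a_i$ on at least half of it, and $s(\theta(t))\ge s(a_i)$ on at least half of it. Lemma 3(ii) therefore gives
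$$\sum_{i=1}^I\frac{T_i}{\ln(1+a_i)}\le8\ell,\qquad \nu M\sum_{i=1}^Is(a_i)e^{-T_i}\le2\ell. \tag{7.1}$$

*The rates.* Starting at state 0, place layers $I,\dots,1$. Layer $i$ has slope $a_i$ and width $\lceil T_{i+1}/\ln(1+a_i)\rceil$. Since $1+a_i\le\rho$, rounding increases each width by a factor of at most $1+\ln\rho$. By (7.1), the total width $b$ is at most $CB\ell$.

In the next $w=\lceil(\ln\nu)/M\rceil$ states, use the rate $z=\min\{x^*,1-M\}$, and then close the queue. Let $\pi'$ be the resulting distribution and $N'$ the queue length. We have $z^w\le1/\nu$. If $\eta>0$, then $z=1-M$, so $\pi'_b\le2M$. The terms of (3.1) are bounded as follows.

- The states $n\ge b$ contribute at most $\nu D(z)+\nu D(0)z^w\le\ell+1$, by Lemma 3(i).
- The first state above layer $i$ has probability at most $2eMe^{-T_i}$. By (5.1) and (7.1), the layers contribute at most $4e\ell$.
- If $\eta>0$, then $\pi'_0\le2eMe^{-T_{I+1}}\le2e(\pi_0+1/\nu)$. Idleness thus contributes at most $2e(\ell+1)$.
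- We have $\mathbb E(N'-b)^+\le1/M$, so $\mathbb EN'\le b+6\ell$.

The cost is therefore $O(B\ell)$.

*The prices.* Treat each layer as a block. Divide the states $b\le n<b+w$ into blocks by starting a new block at each $b+\lceil B^i/M\rceil$, $i\ge1$. Since $B^j\ge\ln\nu$, there are at most $2j$ blocks in all. Let $K(n)$ be the first state above the block containing $n$. Then
$$K(n)\le b+1+B/M+B(n-b)^+ .$$

Consider a block with rate $x$, and write $(x,r(x))$ as a mixture of two points of the form $(\xi,\xi y(\xi))$. At each arrival, draw $\xi$ from this mixture. The price $\nu y(\xi)-K(n)$ attracts a rate of at least $\xi$ throughout the block. Quote it, refusing with the probability that reduces the rate to exactly $\xi$.

This uses at most two prices per block and earns $g_n=\nu r(x)-xK(n)$. By Lemma 1, the loss exceeds the cost by at most
$$\sum_n\pi'_{n+1}K(n)\le b+1+2B/M=O(B\ell).$$
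Finally, $B\le2(\ln\nu)^{1/j}$. □

The randomization is only a device of the proof. By Section 3.2, some deterministic policy with the same menu does at least as well.

### 7.2. A distribution that needs $\ln\ln\nu$ prices

**Theorem 4.** *Let $\rho=2$. There is an absolute constant $\gamma>0$ with the following property. For every sufficiently large $\nu$, some law of $X$ with a concave revenue curve satisfies*
$$\ell_m\ge\gamma(\ln\nu)^{1/(4m+4)}(\ell_\infty+1)\qquad\text{for all }m\ge1 .$$
*Along this family, $\ell_m=O(\ell_\infty+1)$ requires $m=\Omega(\ln\ln\nu)$.*

*Proof.* Put $q=\frac12\ln\nu$ and
$$r(x)=\min\Big\{x,\ \frac14+\frac x2\Big\}-\frac{e^{q(x-1)^+}-1}{\nu},\qquad0\le x\le2 .$$
This function is concave, and it is increasing for large $\nu$. The function $y(x)=r(x)/x$ is continuous and nonincreasing, with values in $[0,1]$. Let $X=y(\xi)$ with $\xi$ uniform on $(0,2)$. Then $r$ is the revenue curve of $X$, and
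$$x^*=1,\qquad\eta=\tfrac12,\qquad D(\tfrac12)=0,\qquad\nu D(1+\theta)=e^{q\theta}-1\quad(0\le\theta\le1).$$
Concavity gives $r(x)-xr'(x)\ge1/4$ for almost every $x>1/2$, so $y'\le-1/16$ there. Hence $\Lambda$ is 16-Lipschitz on $(-\infty,1]$.

*Unrestricted prices.* Let $I=\lceil\log_2q\rceil$ and $w=\lceil4q\rceil$. Starting at state 0, place layers $0,1,\dots,I$, where layer $i$ has slope $2^{-i}$ and width $w$. Follow them with $w$ states of rate $1/2$, and then close the queue. The prices $\nu y(x_n)-n-1$ produce these rates, with loss equal to cost.

Crossing layer $i$ multiplies $\pi$ by at least $\exp(2q2^{-i})$. A state in layer $i<I$ lies below layer $i+1$, so it has probability at most $\exp(-q2^{-i})$. It therefore contributes at most 1 to the first term of (3.1). Layer $I$ contributes at most $e$ in total. Both $\pi_0$ and $\pi_k$ are at most $1/\nu$, and $k=O(q\ln q)$. Thus
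$$\ell_\infty+1=O(q\ln q). \tag{7.2}$$

*At most $m$ prices.* Put $\ell=\ell_m+1$, and apply Lemma 3 to a stationary deterministic $m$-price policy with loss at most $\ell$. If $\ell>q^2$, the theorem follows from (7.2), so assume $\ell\le q^2$.

Since $\pi_0\le2\ell/\nu$, we have $J\ge\ln(\nu/(12\ell^2))>q$. Since $\nu s(\theta)\ge e^{q\theta}-1$, Lemma 3(ii) gives
$$\int_0^qe^{q\theta(t)-t}\,dt\le6\ell^2+1\le7q^4 .$$
Call $t\in[\sqrt q,q)$ *good* if $q\theta(t)\le2t$. The other points of this interval have measure at most $7q^4e^{-\sqrt q}\le1$.

To each price quoted in some state $n(t)$, associate the least value $v$ of $q\theta(t)/2$ that it produces. These states lie below $2\ell$ and have rates above 1. By the Lipschitz bound, the slopes produced there by one price differ by at most $32\ell/\nu$. So whenever this price is quoted in state $n(t)$,
$$v\le q\theta(t)/2\le v+1 .$$

List the associated values that lie in $[\sqrt q,q]$, padding with copies of $q$, as $v_1\le\dots\le v_m$. Put $v_0=\sqrt q$ and $v_{m+1}=q$. If $t\in[v_i,v_{i+1})$ is good, the price quoted in state $n(t)$ has $v\le t$, and hence $v\le v_i$. Thus $\theta(t)\le4v_i/q$.

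Lemma 3(ii), the inequality $\ln(1+\theta)\le\theta$, and the AM–GM inequality now give
$$2\ell\ge\frac q4\Big[\sum_{i=0}^m\frac{v_{i+1}-v_i}{v_i}-1\Big]\ge\frac q4\Big[(m+1)\big(q^{1/(2m+2)}-1\big)-1\Big].$$
Since $e^u-1\ge ue^{u/2}$ for $u\ge0$,
$$(m+1)\big(q^{1/(2m+2)}-1\big)\ge\tfrac12(\ln q)\,q^{1/(4m+4)} .$$
Comparing with (7.2) completes the proof. □

## 8. Further work

At $\rho=2$, Theorems 3 and 4 place the worst-case value of $\ell_m/(\ell_\infty+1)$ between constant multiples of $(\ln\nu)^{1/(4m+4)}$ and $(\ln\nu)^{1/\lfloor m/4\rfloor}$, for $m\ge4$. We have not determined the exact exponent. The distribution in Theorem 4 depends on $\nu$, and we do not know which menu sizes a single fixed distribution can force. It is also natural to ask whether the iterated logarithm persists when the number of servers grows with $\nu$, or in the loss system of [1].
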